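# Asymptotically Optimal Anonymous Reward Schemes and the Value of Rank Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform wants to maximize the total quality of the content created by $n$ agents, subject to a budget that holds in expectation. Qualities lie in $[0,1]$, costs have the form $h(t)c(x)$ with $c$ convex, and the private types $t$ are independent but not identically distributed. Chen et al. found the optimal anonymous independent reward scheme (AIRS), which looks only at an agent's own quality. They asked for the optimal anonymous scheme, and whether rank information helps. We give a convex program whose value is approached by equilibria of simple anonymous schemes. This value is the exact supremum when all agents always participate. Now suppose that each agent is absent with probability bounded away from 0 and 1, and that no reward exceeds $\mathrm{poly}(n)$ times the budget. Then no anonymous scheme beats the program by more than $o(n)$. If rewards are also nondecreasing in own quality, no equilibrium beats the optimal AIRS by more than $O(n^{2/3}\log^{1/3}n)$, and a rank-based scheme shows that this is tight. Without monotonicity, a gain linear in $n$ needs $\Omega(n/\log n)$ monotone pieces, which is also tight. With no assumption on absence or rewards, AIRS is a tight $(1-1/e)$-approximation.

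## 1 Introduction

Platforms for user-generated content spend money and traffic to encourage good work. Their reward rules are usually anonymous: a reward may depend on the creator's content and on everybody else's, but not on who she is. This leaves a basic choice. The platform can post one schedule that maps quality to reward, or it can make creators compete through rankings, proportional sharing or a more elaborate rule. We study how much the second option can gain.

Chen, Tang, Wang, Xiao and Yang [1] call a posted schedule an *anonymous independent reward scheme* (AIRS) and compute the optimal one. They show that no anonymous scheme does better when agents are identically distributed and play a symmetric equilibrium, and they suggest that AIRS might be optimal in general. Their paper ends by asking what the optimal anonymous scheme is and whether rank information is useful.

The difficulty is that heterogeneous agents face different sets of opponents. One anonymous rule can therefore offer them different expected rewards for the same quality. We show that this hidden discrimination is governed by the probability $\delta_i$ that agent $i$ posts nothing. We add this probability to the model of [1], which has $\delta_i=0$, and we bound qualities by 1.

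In Section 3 we characterize the optimal anonymous scheme by a convex program. The program gives each agent a personal menu, subject to one condition: nobody prefers an option of another agent $j$ once its reward is multiplied by $\delta_j$. A *slot scheme* approaches the value of the program. That value is an exact upper bound when nobody is absent. It is an upper bound up to $O(n^{3/4}\log^{1/4}n)$ when the $\delta_i$ are bounded away from 0 and 1 and rewards are polynomially bounded. In Section 4 we show that AIRS is not optimal in general: its worst-case approximation ratio is exactly $1-1/e$.

In Section 5 we turn to monotone schemes, in which better content never earns less. They include the proportional scheme and rank-order contests. Suppose that $\delta_i\ge\delta>0$ and that no single reward exceeds $M$ times the budget. If any equilibrium has total quality $V$, then an AIRS achieves

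$$V-O\Big(\big(V^2\log(nM)/\delta\big)^{1/3}\Big).$$

A rank-based scheme shows that this bound is tight in $n$, $M$ and $\delta$ simultaneously, for $\log(nM)/n\le\delta\le 1/2$. So the suggestion of [1] is asymptotically correct for this class, and we obtain the exact worst-case order of the value of competition.

In Section 6 we locate the transition between these two cases. Under the conditions on absence and rewards used in Section 3, it occurs at $\Theta(n/\log n)$ monotone pieces.

Our upper bounds hold for every Bayes–Nash equilibrium, including mixed and asymmetric ones. Our constructions exhibit one equilibrium, just as the platform in [1] selects among best responses.

### 1.1 Related Work

Anonymous rules are known to be able to discriminate. Deb and Pai [2] show this for symmetric auctions, and Azrieli and Jain [3] for symmetric mechanisms in which agents report their identities. The case $\delta_i=0$ of our slot scheme adapts the latter idea. Our contribution is to determine what remains of it when agents may be absent. Brüstle et al. [4] compare anonymous and uniform contracts for heterogeneous agents. Their model has hidden binary effort, known costs and no budget.

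Green and Stokey [5] show that independent contracts dominate tournaments for identical agents without common shocks. Olszewski and Siegel [6] approximate large rank-order contests with heterogeneous players by single-agent mechanisms. We treat all bounded monotone anonymous schemes and obtain a tight rate.

Our upper bounds use the principle that few agents can influence a common outcome when each behaves randomly [7, 8]. Sugaya and Wolitzky [9] use a related idea in anonymous repeated games. Our Lemma 3 is a version of Chang's inequality and has the usual entropy proof [10].

The constant $1-1/e$ and the extremal cost distribution in Section 4 come from the work of Anari, Goel and Nikzad [11] on budget-feasible procurement. Compensation design [12] studies budgeted rules that know nothing about costs, whereas our platform knows their distributions. The profit-sharing step in Section 6 is a standard way to repair approximate incentive constraints [13].

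## 2 Preliminaries

There are $n\ge3$ agents. Independently of the others, agent $i$ is *absent* with probability $\delta_i\in[0,1)$ and has private type $t$ with probability $f_i(t)>0$. Here $t$ ranges over a finite set $T_i$, and $\sum_t f_i(t)=1-\delta_i$. Let $f_{\min}=\min_{i,t}f_i(t)$.

An absent agent has quality 0. An agent of type $t$ chooses a quality $x\in[0,1]$ at cost $h(t)c(x)$, where $h(t)>0$. The function $c$ is continuous, convex and strictly increasing, with $c(0)=0$. Utility is expected reward minus cost. The budget is $B>0$, and all rewards are nonnegative.

**Definition 1.** An *anonymous reward scheme* pays agent $i$ the amount $R(x^i,\boldsymbol x^{-i})$, where $R$ is measurable and symmetric in the entries of $\boldsymbol x^{-i}$. The scheme is

1. *monotone* if $R$ is nondecreasing in $x^i$;
2. *$M$-bounded*, for $M\ge1$, if $R\le MB$;
3. an *AIRS* if $R$ depends only on $x^i$.

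A randomized scheme is represented by its expected rewards. Any scheme that never overspends is 1-bounded. We write $\Lambda=\ln(nM)\ge1$.

By an *equilibrium* we mean a Bayes–Nash equilibrium whose expected total payment is at most $B$. Its *gross product* $V$ is the expected sum of qualities. It does not matter whether absent agents are paid. Our upper bounds ignore such payments, and our constructions pay nothing for quality 0.

Let $A$ be the largest gross product of an AIRS. List the types so that $h(t_1)>\dots>h(t_m)$, put $f=\sum_i f_i$, and define

$$\alpha_k=h(t_k)\sum_{l\ge k}f(t_l)-h(t_{k+1})\sum_{l>k}f(t_l),$$

where the second term vanishes for $k=m$. By [1, Theorem 1],

$$A=\max\Big\{\sum_k f(t_k)x_k\ :\ \sum_k\alpha_kc(x_k)\le B,\quad 0\le x_1\le\dots\le x_m\le1\Big\}.\tag{P1}$$

The proof in [1] replaces mixed actions by their means and then lowers rewards. It is unaffected by absent agents and by the bound $x\le1$. In particular, $A$ is concave in the budget.

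We handle the budget by duality. The *profit* of a solution is its gross product minus its expected payment. Let $\bar n=\sum_i(1-\delta_i)$ be the largest possible gross product.

**Lemma 1.** For a family of solutions, let $W(b)\ge0$ be the largest gross product with expected payment at most $b$. Suppose that $W$ is concave, that it reaches $\bar n$, and that $W(B)<\bar n$. Then, after a change of the unit of money, $B\le n$ and every solution in the family has profit at most $W(B)-B$, whatever its payment.

*Proof.* Let $\lambda$ be a supergradient of $W$ at $B$. It is positive because $W(B)<\bar n$. For all $b\ge0$ we have $W(b)-\lambda b\le W(B)-\lambda B$, and $b=0$ gives $\lambda B\le n$. Multiply all costs, all rewards and $B$ by $\lambda$. ∎

We call this step *normalizing for $W$*. If $W(B)=\bar n$, our upper bounds are trivial, so we omit that case. After normalizing, an $M$-bounded scheme pays each agent at most $nM$.

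Fix an equilibrium, and let $r_i(x)$ be the expected reward of agent $i$ for quality $x$. Given $\gamma\in[0,1]$, choose for each pair $(i,t)$ a best response $x_{it}$ at which $(1-\gamma)x-r_i(x)$ is at least its mean under her strategy. Then

$$(1-\gamma)V-B\le\sum_{i,t}f_i(t)\big[(1-\gamma)x_{it}-r_i(x_{it})\big]_+ .\tag{1}$$

We call the pair $(i,t)$, and its quality $x_{it}$, *profitable* if the bracket is positive. In that case $r_i(x_{it})<x_{it}\le1$.

Profitable qualities are positive, so they remain best responses if the reward for quality 0 is reset to zero. Whenever we use (1), we make this change and keep all strategies fixed. The utility of a profitable pair is $u_{it}=r_i(x_{it})-h(t)c(x_{it})\in[0,x_{it}]$.

## 3 The Optimal Anonymous Scheme

In the following program, agent $i$ of type $t$ produces quality $c^{-1}(z_{it})$ and receives $p_{it}$.

$$\begin{aligned}
P=\max\ \ &\sum_{i,t}f_i(t)\,c^{-1}(z_{it})\\
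\text{s.t.}\ \ &p_{it}-h(t)z_{it}\ge\max\{0,\ p_{it'}-h(t)z_{it'}\}&&\forall i,\ t,t'\in T_i,\\
&p_{it}-h(t)z_{it}\ge\delta_j\,p_{jt'}-h(t)z_{jt'}&&\forall i\ne j,\ t\in T_i,\ t'\in T_j,\\
&\sum_{i,t}f_i(t)p_{it}\le B,\qquad 0\le z_{it}\le c(1).
\end{aligned}\tag{P2}$$

The objective is concave and the constraints are linear. So (P2) is a convex program of polynomial size, and $P$ is concave in the budget. Replacing the multipliers $\delta_j$ by 0 would allow arbitrary personal menus, and replacing them by 1 would force an AIRS. Our first main result says that the correct multiplier is the probability of absence.

**Theorem 1.**

1. For every $\epsilon\in(0,1)$, some $(1/f_{\min})$-bounded anonymous scheme has an equilibrium with $V\ge(1-\epsilon)P$.
2. If $\delta_i=0$ for all $i$, every equilibrium of every scheme has $V\le P$.
3. If $0<\delta\le\delta_i\le1-\delta$ for all $i$, every equilibrium of every $M$-bounded anonymous scheme has
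$$V\le P+\frac7\delta\,n^{3/4}\Lambda^{1/4}.$$

### 3.1 The Slot Scheme

We reserve a few quality values, called a *slot*, for each agent. Anybody may use a slot, but she is paid only if she is alone in it.

*Proof of part 1.* Choose $\zeta_i\in(0,c(1)]$ with $\zeta_i\max_t h(t)\le(1-\max_j\delta_j)B/n$. The point $z_{it}=\zeta_i$, $p_{it}=B/n$ is feasible for (P2). Mix it, with weight $\epsilon$, into an optimal solution. The result $(z,p)$ is feasible, has value at least $(1-\epsilon)P$, and has every $z_{it}$ positive.

Define the slots $X_i=\{c^{-1}(z_{it}):t\in T_i\}$. We make them disjoint by choosing the $\zeta_i$ in turn, each avoiding finitely many values. Set

$$R(x,\boldsymbol x^{-i})=\begin{cases}p_{jt},&\text{if }x=c^{-1}(z_{jt})\text{ and no entry of }\boldsymbol x^{-i}\text{ lies in }X_j,\\0,&\text{otherwise.}\end{cases}$$

This is well defined, since $z_{jt}=z_{jt'}$ forces $p_{jt}=p_{jt'}$. It is anonymous, and the budget constraint gives $p_{jt}\le B/f_{\min}$.

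Let each pair $(i,t)$ produce $c^{-1}(z_{it})$. In her own slot, agent $i$ is paid with certainty. In the slot of $j\ne i$, she is paid exactly when $j$ is absent, which has probability $\delta_j$. Elsewhere she gets nothing. The constraints of (P2) therefore say that this profile is an equilibrium. ∎

*Proof of part 2.* Let $z_{it}$ be the equilibrium mean of $c(x)$ for the pair $(i,t)$, and let $p_{it}$ be her expected reward. She can imitate another of her types or produce 0, so the first group of constraints holds. The second group follows because $\delta_j=0$. By Jensen's inequality, her mean quality is at most $c^{-1}(z_{it})$. ∎

### 3.2 Optimality with Absent Agents

We first express all the functions $r_i$ through one random function $\Phi$. If nobody is absent, let $\Phi(x)=0$. Otherwise, delete the entry of one absent agent from the realized quality profile, and let $\Phi(x)$ be the reward for quality $x$ against the remaining $n-1$ entries. By anonymity, it does not matter which absent agent we delete. We call $r(x)=\mathbb E\,\Phi(x)$ the *common schedule*.

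**Lemma 2.** If $\delta_i>0$, then $r_i(x)=\mathbb E[\Phi(x)\mid i\text{ is absent}]$ and $r(x)\ge\delta_i r_i(x)$.

*Proof.* When $i$ is absent we may delete her entry, so $\Phi(x)=R(x,\boldsymbol x^{-i})$. Her absence is independent of $\boldsymbol x^{-i}$, which gives the identity. The inequality follows from $\Phi\ge0$. ∎

The next lemma implies that, at any one quality, few agents are far from the common schedule.

**Lemma 3.** Suppose $\delta_i\ge\delta>0$ for all $i$. Let $Y\in[0,nM]$ be a random variable, and put $w=\mathbb E Y$ and $w_i=\mathbb E[Y\mid i\text{ is absent}]$. For $s\in(0,1]$, each of the sums

$$\sum_i\big[w_i-(1+s)w\big]_+\qquad\text{and}\qquad\sum_i\Big[\frac w{1+s}-w_i\Big]_+$$

is at most $\dfrac{w\ln(nM/w)}{\delta s}$, which we read as 0 if $w=0$.

*Proof.* Assume $w>0$. Let $D$ count the absent agents in a set $I$. For real $\tau$, Jensen's inequality under the density $Y/w$ gives

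$$\tau\sum_{i\in I}\frac{\delta_iw_i}{w}=\mathbb E\Big[\frac Yw\,\tau D\Big]\le\ln\mathbb E\Big[\frac Yw e^{\tau D}\Big]\le\ln\frac{nM}w+(e^\tau-1)\sum_{i\in I}\delta_i .$$

For the first sum take $\tau=s$ and use $e^s-1\le s(1+s)$. For the second take $\tau=-s$ and use $1-e^{-s}\ge s/(1+s)$. In each case let $I$ be the set of agents with a positive term, and use $\delta_i\ge\delta$. ∎

The two lemmas explain the form of (P2). An offer to agent $j$ puts a $\delta_j$ fraction of its reward into the common schedule, and almost everybody can collect the common schedule.

*Proof of part 3 of Theorem 1.* Normalize for $P$ and use (1) with $\gamma=0$. Put $\eta=(\Lambda/n)^{1/4}$. We may assume $\eta\le1$, since $V\le n$.

For each integer $k$ with $1\le k\le1/\eta$, let $y_k$ be the least $x_{jt}$ over profitable pairs with $\delta_jr_j(x_{jt})\ge k\eta$, if such a pair exists. Lemma 2 gives $r(y_k)\ge k\eta$. Call agent $i$ *exceptional* if $r_i(y_k)<(1-\eta)r(y_k)$ for some $k$.

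Apply Lemma 3 to $Y=\Phi(y_k)$ with $s=\eta/2$. An agent who is exceptional at $k$ contributes at least $w\eta/2$ to the second sum. Since $1/\eta\le n^{1/4}$, there are at most

$$\frac{4\ln(nM/\eta)}{\delta\eta^2}\le\frac{5\Lambda}{\delta\eta^2}$$

such agents. In total, at most $5\Lambda/(\delta\eta^3)=5n\eta/\delta$ agents are exceptional.

Let $(i,t)$ and $(j,t')$ be profitable, with $i$ not exceptional. We claim that

$$u_{it}\ge\delta_jr_j(x_{jt'})-2\eta-h(t)c(x_{jt'}).\tag{2}$$

Put $k=\lfloor\delta_jr_j(x_{jt'})/\eta\rfloor$. If $k=0$, the claim follows from $u_{it}\ge0$. Otherwise $y_k\le x_{jt'}$ and $r_i(y_k)\ge(1-\eta)k\eta\ge(k-1)\eta$. The deviation to $y_k$ then proves (2).

We now build a solution of (P2), ignoring the budget. Put $a=2\eta/\delta$, and define options of the form (quality, reward).

- The *private options* of agent $i$ are $(x_{it},\,r_i(x_{it})+a)$ for her profitable types $t$.
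- The *public options* are $(0,0)$ and $(x,\delta_jp)$ for every private option $(x,p)$ of every agent $j$.

Assign to each pair $(i,t)$ a best option among the private options of $i$ and the public options. The first group of constraints clearly holds. For the second, consider the option assigned to $(j,t')$. If it is private, its discounted version is public. If it is public, its discounted version is no better than the option itself.

Since $(1-\delta_j)a\ge2\eta$, inequality (2) lets us assign $(x_{it},r_i(x_{it})+a)$ to every profitable pair whose agent is not exceptional. Every option has profit at least $-a$, and each agent contributes at most 1 to the right side of (1). Lemma 1 now gives

$$P-B\ge V-B-na-5n\eta/\delta=V-B-7n\eta/\delta.\qquad∎$$

## 4 The Approximation Ratio of AIRS

Theorem 1 allows us to determine how far AIRS can be from optimal. The argument adapts that of [11] to convex costs.

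**Theorem 2.** Every equilibrium of every scheme satisfies $A\ge(1-1/e)V$. The ratio is tight for anonymous schemes when all $\delta_i=0$, even if the schemes must be monotone.

*Proof.* Normalize for $A$. For $q\in[0,1)$, let $X(q)$ be the gross product under the linear reward $qx$, and let $U(q)$ be the agents' total expected utility. Lemma 1 gives $(1-q)X(q)\le A-B$. By the envelope theorem,

$$U(q)=\int_0^qX(v)\,dv\le(A-B)\ln\frac1{1-q}.$$

In any equilibrium the expected total cost is at most $B$, because utilities are nonnegative. Agents could take the same actions under the linear reward, so $qV-B\le U(q)$. Taking $q=1-1/e$ proves the inequality.

For tightness, let $c(x)=x$ and $k=\lceil n/e\rceil$. Agent $i$ is never absent and has a single type, with cost coefficient $h_i=\max\{1/n,\,1-k/i\}$. Let

$$B=\sum_ih_i=(1-2/e+o(1))\,n.$$

Paying each agent $h_i$ for quality 1 is feasible in (P2), so $P=n$.

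In (P1), the linear function $\sum_l(f(t_l)-\alpha_l)x_l$ attains its maximum over $0\le x_1\le\dots\le x_m\le1$ at a 0–1 vector. Its value there is either 0 or $(1-\theta)\,|\{i:h_i\le\theta\}|$ for some coefficient $\theta$. This is at most $k$. Hence $A\le B+k=(1-1/e+o(1))\,n$, and part 1 of Theorem 1 gives tightness.

To make the slot scheme monotone, replace $R(x,\cdot)$ by $\max_{x'\le x}R(x',\cdot)$. With no absences, each agent finds all other slots occupied. Within her own slot, rewards already increase with quality by the constraints of (P2). So the equilibrium and its payments are preserved. ∎

## 5 Monotone Reward Schemes

The monotone scheme in Theorem 2 relies on everybody being present. Our second main result shows that any fixed probability of absence removes this advantage in large markets.

**Theorem 3.** Suppose $\delta_i\ge\delta>0$ for all $i$. Every equilibrium of every monotone $M$-bounded anonymous scheme satisfies

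$$V-A\le33\,\big(V^2\Lambda/\delta\big)^{1/3}.$$

In particular, $V\le(1+o(1))A$ whenever $\delta A/\Lambda\to\infty$. The bound does not depend on the cost function or the number of types.

### 5.1 The Upper Bound

Lemma 3 controls one quality at a time, whereas we need all qualities at once. Monotonicity makes this possible: the increments of $\Phi$ are nonnegative, so Lemma 3 applies to them. We state the result for an interval, so that we can reuse it in Section 6.

**Lemma 4.** Suppose that $\delta_i\ge\delta>0$ for all $i$, that $R\le nM$, and that $R$ is nondecreasing in own quality on an interval $I$. Let $Z$ consist of 0 and the profitable qualities $x\in I$ with $r(x)\le2$.

1. At most $12\Lambda/\delta$ agents have a profitable quality in $I\setminus Z$.
2. For each $s\in(0,1]$ there are numbers $\kappa_i\ge0$ with $\sum_i\kappa_i\le40\Lambda/(\delta s)$ such that, for all $i$ and all $y\le x$ in $Z$,

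$$r_i(x)-r_i(y)\le(1+s)\big(r(x)-r(y)\big)+\kappa_i,\tag{3}$$

$$r(x)\le(1+s)\,r_i(x)+\kappa_i.\tag{4}$$

*Proof.* For part 1, let $x^*$ be the least profitable quality in $I\setminus Z$, and put $w=r(x^*)>2$. By monotonicity, each agent in question has $r_i(x^*)<1<w/2$. With $s=1/2$, she contributes at least $w/6$ to the second sum in Lemma 3. That sum is at most $2w\Lambda/\delta$.

For part 2, note that $\Phi$ is nondecreasing on $Z$, since $\Phi(0)=0$. Split $Z$ into at most $2n+1$ blocks according to the value of $\lfloor nr(x)\rfloor$. List the least and greatest points of the blocks as $0=g_0<\dots<g_J$, where $J\le5n$.

Let $Y_l=\Phi(g_l)-\Phi(g_{l-1})\in[0,nM]$. Denote its mean by $w_l$, and its mean given the absence of $i$ by $w_{li}$. Since $\sum_lw_l\le2$ and $w\ln(nM/w)\le w\ln(n^2M)+1/n$, we have

$$\sum_lw_l\ln(nM/w_l)\le4\Lambda+5\le9\Lambda.$$

Define

$$d_i=\sum_l\Big(\big[w_{li}-(1+s)w_l\big]_++\Big[\frac{w_l}{1+s}-w_{li}\Big]_+\Big).$$

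Lemma 3 gives $\sum_id_i\le18\Lambda/(\delta s)$.

Write $x^-$ and $x^+$ for the endpoints of the block of $x$. The function $r$ varies by at most $1/n$ on a block. Summing increments and using monotonicity, we get

$$r_i(x)-r_i(y)\le r_i(x^+)-r_i(y^-)\le(1+s)\big(r(x)-r(y)+2/n\big)+d_i,$$

$$r(x)\le r(x^-)+1/n\le(1+s)\big(r_i(x)+d_i\big)+1/n.$$

So $\kappa_i=2d_i+4/n$ has the required properties. ∎

Posting $r$ itself is not enough, because a small change of rewards can change a best response greatly. We make $r$ slightly steeper, so that agents lower their quality very little. We then cap the resulting qualities, so that no agent causes a loss.

*Proof of Theorem 3.* Assume $V>0$ and put $s=3(\Lambda/(\delta V))^{1/3}$. If $s>1/8$, the claimed bound exceeds $V$, so assume $s\le1/8$. Normalize for $A$, use (1) with $\gamma=8s$, and apply Lemma 4 with $I=[0,1]$.

We use the following envelope inequality. Let $g$ be continuous on a compact set of qualities containing 0, with $g(0)=0$, and let $v(\theta)$ maximize $g-\theta c$ on that set. Then

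$$\int_\theta^\infty c(v(\theta'))\,d\theta'\le\max\,(g-\theta c).\tag{5}$$

Indeed, the right side is a nonnegative convex function of $\theta$ with derivative $-c(v(\theta))$ almost everywhere.

**The scheme.** For $\theta>0$, define

$$\rho(x)=(1+s)r(x)+sx,\qquad S_\theta(x)=(1-5s)x-\theta c(x).$$

Let $y(\theta)$ be the largest maximizer of $\rho-\theta c$ on $Z$. Let $b(\theta)$ be the largest maximizer of the concave function $S_\theta$ on $[0,1]$. Both are nonincreasing in $\theta$. Put

$$q(\theta)=\min\{y(\theta),b(\theta)\},\qquad U(\theta)=\int_\theta^\infty c(q(\theta'))\,d\theta'.$$

For each coefficient $\theta=h(t)$, our AIRS pays $\theta c(q(\theta))+U(\theta)$ for quality $q(\theta)$. It pays nothing for other qualities. Since $q$ is nonincreasing,

$$U(\theta)\ge U(\theta')+(\theta'-\theta)\,c(q(\theta'))\qquad\text{for all }\theta,\theta'.$$

So the AIRS is well defined, and $q(\theta)$ is a best response with utility $U(\theta)$.

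**No type causes a loss.** For $\theta'\ge\theta$ we have $q(\theta')\le\min\{q(\theta),b(\theta')\}$, and this minimum maximizes $S_{\theta'}$ on $[0,q(\theta)]$. By (5), $U(\theta)\le S_\theta(q(\theta))$. Hence

$$\theta c(q(\theta))+U(\theta)\le q(\theta).\tag{6}$$

Now fix a profitable pair $(i,t)$ with $x_{it}\in Z$. Abbreviate $\theta=h(t)$, $x=x_{it}$, $u=u_{it}$, $y=y(\theta)$ and $q=q(\theta)$.

**Her quality falls little.** If $y<x$, the optimality of $x$ under $r_i$ and of $y$ under $\rho$ gives

$$r_i(x)-r_i(y)\ge\theta\big(c(x)-c(y)\big)\ge\rho(x)-\rho(y).$$

Comparing this with (3), we get $x-y\le\kappa_i/s$. It follows that

$$S_\theta(q)\ge S_\theta(x)-\kappa_i/s.\tag{7}$$

Indeed, if $q=b(\theta)$ or $x\le q$, then $S_\theta(q)\ge S_\theta(x)$. Otherwise $q=y<x$, and $S_\theta(x)-S_\theta(y)\le x-y$.

**Her utility rises little.** We claim that

$$U(\theta)\le u+5sq+3sx+2\kappa_i.\tag{8}$$

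If $q=0$, then $U(\theta)=0$ and the claim holds. Otherwise set $\theta'=(1+s)^2\theta+sq/c(q)$. Splitting the integral at $\theta'$ and using (5), we obtain

$$U(\theta)\le(\theta'-\theta)\,c(q)+\max_{v\in Z}\big(\rho(v)-\theta'c(v)\big).$$

The first term is at most $4sq$, because $(1+s)^2\le1+3s$ and $\theta c(q)\le q$ by (6). For the second, convexity of $c$ gives $v\le q+q\,c(v)/c(q)$ for every $v$. Together with (4), this yields

$$\begin{aligned}\rho(v)-\theta'c(v)&\le(1+s)^2\big(r_i(v)-\theta c(v)\big)+2\kappa_i+sq\\&\le(1+3s)u+2\kappa_i+sq.\end{aligned}$$

Since $u\le x$, claim (8) follows.

**Summing up.** By (7) and (8), the profit from this pair is

$$\begin{aligned}q-\theta c(q)-U(\theta)&\ge S_\theta(q)-u-3sx-2\kappa_i\\&\ge(1-8s)x-r_i(x)-2\kappa_i/s.\end{aligned}$$

Every other pair gives nonnegative profit by (6). Combining Lemma 1, inequality (1) and Lemma 4, we get

$$A-B\ge(1-8s)V-B-\frac{12\Lambda}\delta-\frac{80\Lambda}{\delta s^2}.$$

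Therefore $V-A\le8sV+81\Lambda/(\delta s^2)=33\,(V^2\Lambda/\delta)^{1/3}$. ∎

### 5.2 The Value of Rank Information

A linear reward with a rank cutoff attains the bound up to a constant. The idea is that an agent never counts against herself. If a small group of high-cost agents occupies the top positions, its members meet the cutoff slightly more often than anyone else could.

**Theorem 4.** Let $n$ exceed an absolute constant. Let $\delta\in(0,1/2]$ and $M\ge1$ satisfy $\Lambda\le\delta n$. There is an instance with $\delta_i=\delta$ for all $i$ in which a monotone $M$-bounded anonymous scheme has an equilibrium with

$$V-A\ge\tfrac1{60}\big(n^2\Lambda/\delta\big)^{1/3}.$$

*Proof.* Put $s=(\Lambda/(36\delta n))^{1/3}<1/3$ and $g=\lceil sn\rceil$. For large $n$ we have $sn\ge8$, $g\le n/2$ and $3\le s^2g\delta\le\Lambda/18$.

Call $g$ agents *weak* and the rest *strong*. Let $D$ be the number of absent weak agents, and put $d=(1+s)g\delta$ and $\beta=\Pr[D\ge d]$. The reverse Chernoff bound of Klein and Young [14] states that

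$$\Pr[\mathrm{Bin}(g,\delta)\ge(1+s)g\delta]\ge e^{-9s^2g\delta}$$

whenever $s,\delta\in(0,1/2]$ and $s^2g\delta\ge3$. Hence $\beta\ge(nM)^{-1/2}$.

For a weak agent $i$, define $\sigma$ by $\Pr[D\ge d\mid i\text{ is absent}]=(1+\sigma)\beta$. Bayes' rule and symmetry give

$$1+\sigma=\frac{\mathbb E[D\mid D\ge d]}{g\delta}\ge1+s.$$

Let $c(x)=x$. Strong agents have cost coefficient 1, and weak agents have coefficient $1+\sigma$. Set $B=(1-\delta)(n+\sigma g)\ge n/2$.

Say that another agent is *ahead of* quality $x$ if her quality exceeds $x$ or equals 1. The scheme pays $x/\beta$ if at most $g-d$ other agents are ahead, and pays nothing otherwise. It is anonymous and monotone, and its rewards are at most $\sqrt{nM}\le MB$.

Let weak agents produce 1 and strong agents produce $1-1/n$ when present. A strong agent's expected reward for quality $x$ is then at most $x$, and a weak agent's is at most $(1+\sigma)x$. Both bounds hold with equality for $x\ge1-1/n$. So everyone plays a best response, the expected payment is at most $B$, and $V\ge(1-\delta)(n-1)$.

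Let $x_1$ and $x_2$ be the optimal qualities of the weak and strong types in (P1). Put $\Delta=n-gx_1-(n-g)x_2$. Then $A=(1-\delta)(n-\Delta)$ and $x_1\ge1-\Delta/g$. The budget constraint of (P1) reads

$$n-\Delta+\sigma nx_1\le n+\sigma g.$$

Substituting the bound on $x_1$, we get

$$\Delta\ge\frac{n-g}{1/\sigma+n/g}\ge\frac{sn}4.$$

Thus $V-A\ge(sn/4-1)/2\ge sn/16$, which exceeds the claimed bound. ∎

## 6 Piecewise Monotone Schemes

A scheme has *$K$ monotone pieces* if $[0,1]$ can be partitioned into $K$ fixed intervals on each of which $R$ is nondecreasing in own quality. For example, a platform that grades content on a scale of $K$ levels can only use such schemes.

The slot scheme has many pieces, and it asks identical agents to act differently. We show that both features are needed for a gain linear in $n$. Condition (b) below is an approximate extension of [1, Theorem 7] to heterogeneous populations.

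**Theorem 5.** Suppose $\delta_i\ge\delta>0$ for all $i$. Consider an equilibrium of an $M$-bounded anonymous scheme, and assume that either

- (a) the scheme has $K$ monotone pieces, or
- (b) the agents' qualities have at most $K$ distinct distributions.

Then $V-A\le139\,n^{3/4}(K\Lambda/\delta)^{1/4}$.

*Proof.* Normalize for $A$ and use (1) with $\gamma=0$. Put $s=(K\Lambda/(\delta n))^{1/4}$, and assume without loss of generality that $s\le1$. Let $Z$ consist of 0 and all profitable qualities with $r(x)\le2$. Put $\varepsilon_i=\max_{x\in Z}|r_i(x)-r(x)|$.

We claim that at most $12ns^4$ agents have a profitable quality outside $Z$, and that $\sum_i\varepsilon_i\le42ns^2$.

Under (a), apply Lemma 4 to each piece with parameter $s^2$. Part 1 gives the first claim. By (3) with $y=0$ and by (4), $\varepsilon_i$ is at most $2s^2$ plus the sum of the $\kappa_i$ over all pieces. This gives the second claim.

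Under (b), the agents in a class $C$ with the same quality distribution have the same function $r_i$, by anonymity. If one of them has a profitable quality $x\notin Z$, all of them have $r_i(x)<r(x)/2$. As in Lemma 4, this forces $|C|\le12\Lambda/\delta$. For $x\in Z$, we use Lemma 3 with parameter $s^2$ and the bound $w\ln(nM/w)\le3\Lambda$ for $w\le2$. This gives

$$\varepsilon_i\le2s^2+\frac{3\Lambda}{\delta s^2|C|}\qquad\text{for }i\in C.$$

Summing over the classes proves both claims.

Now put $\pi(x)=x-r(x)$. Consider the AIRS that pays $r(x)+s\pi(x)$ for each $x\in Z$ with $\pi(x)\ge0$, and nothing elsewhere. Each type has a best response $y$ among these qualities, which gives profit $(1-s)\pi(y)\ge0$.

For a profitable pair with $x=x_{it}\in Z$, we have

$$\pi(y)\ge\pi(x)-2\varepsilon_i/s.$$

This is trivial if $\pi(x)<0$. Otherwise it follows by adding the inequalities that say she prefers $x$ under $r_i$ and $y$ under the AIRS. Since $\pi(y)\le1$, the profit from this pair is at least $x-r_i(x)-s-3\varepsilon_i/s$. Lemma 1 and (1) now give

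$$V-A\le ns+126ns+12ns^4\le139\,ns.\qquad∎$$

To state the threshold, fix a base instance of any size with $0<\delta_i<1$ for all $i$. Let its values be $A_0$ and $P_0$. Its *$\ell$-fold replica* has $\ell$ independent copies of every agent and $\ell$ times the budget. As before, $n$ denotes the total number of agents.

**Theorem 6.** The replica has $A=\ell A_0$ and $P=\ell P_0$. As $\ell\to\infty$, the following hold for 1-bounded anonymous schemes.

1. With $o(n/\log n)$ monotone pieces, every equilibrium has $V\le A+o(n)$.
2. For every $\epsilon\in(0,1)$, some scheme with $O(n/\log n)$ monotone pieces has an equilibrium with $V\ge(1-\epsilon)P$.

For every $\delta\in(0,1)$, some base instance with all $\delta_i=\delta$ has $P_0>A_0$.

*Proof.* The identity $A=\ell A_0$ is immediate from (P1). Copying a base solution of (P2) gives a feasible solution for the replica, so $P\ge\ell P_0$. Conversely, a solution for the replica restricts to $\ell$ base solutions that share the total budget. Concavity in the budget gives $P\le\ell P_0$.

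Part 1 follows from Theorem 5.

For part 2, let $\delta=\min_i\delta_i$ and $g=\lfloor\ln n/(2\ln(1/\delta))\rfloor$. Split the copies of each agent into $\lceil\ell/g\rceil$ groups of size at most $g$. Start from the copied optimal solution and repeat the construction of Section 3.1, with one number $\zeta$ and one slot for each group. For a group $G$ of copies of agent $j$, multiply the rewards in its slot by $\delta_j^{-(|G|-1)}$.

A member of $G$ is alone in this slot with probability $\delta_j^{|G|-1}$. An outsider is alone there with probability $\delta_j^{|G|}$. Their expected rewards are therefore $p_{jt}$ and $\delta_jp_{jt}$, so we again have an equilibrium.

The numbers $p_{jt}$ are bounded independently of $\ell$. All rewards are thus $O(\sqrt n)$, which is below the budget for large $n$. Only $O(n/\log n)$ qualities are ever rewarded, and cutting $[0,1]$ immediately after each of them gives monotone pieces.

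For the last statement, take $c(x)=x$, two agents with cost coefficients $1$ and $1/\delta$, and budget $(1-\delta)(1+1/\delta)$. Paying each her cost for quality 1 is feasible in (P2). By (P1), an AIRS needs the larger budget $2(1-\delta)/\delta$ to obtain quality 1 from both. ∎

Hence none of the three assumptions of Theorem 3 can be dropped. A gain linear in $n$ is possible without absences (Theorem 2), with exponentially large rewards (Theorem 4), and without monotonicity (Theorem 6).

## 7 Conclusion

We studied anonymous reward schemes for independent heterogeneous agents with qualities in $[0,1]$. Program (P2) gives the exact optimum when nobody is absent. It gives the optimum up to $o(n)$ when absence probabilities are bounded away from 0 and 1 and rewards are polynomially bounded. Under the latter conditions, the worst-case gain of monotone schemes over AIRS is $\Theta(n^{2/3}\log^{1/3}n)$, and the threshold for a linear gain is $\Theta(n/\log n)$ monotone pieces.

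Several questions remain. Is the exponent $3/4$ in Theorem 1 the best possible? What is the worst-case ratio $P/A$ at a given absence probability? What replaces (P2) when types are correlated?
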